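\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Rt}[1]{R^2_{Z,#1}}
\newcommand{\FR}{S^{\mathrm{FR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Averaging the Residuals: Sharp Spectral Guarantees\\
for Greedy Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the best $R^2$ achievable with $k$ variables is captured by
$k$ steps of Forward Regression. Das and Kempe proved the factor
$1-e^{-\lambda}$, where $\lambda$ is the smallest $2k$-sparse eigenvalue of the
covariance matrix. We raise it to $\lambda(e/4)^{\lambda}$, which is larger for
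every $\lambda\in(0,1]$, and show that this is the worst-case ratio up to an
additive $O(\lambda^3)$. When $\lambda$ is the smallest $k$-sparse eigenvalue, we
prove the factor
\[
\max_{0<\theta\le\pi/2}\ \frac{\lambda\sin^2\theta}{\lambda+\theta^2},
\]
and show that it is exactly the worst-case ratio for every $\lambda\le 0.18$.

Both guarantees also hold for Orthogonal Matching Pursuit. The second extends to
any number of steps: a $1-\epsilon$ fraction of the optimum is reached after
$\lceil\pi^2k/(4\lambda\epsilon)\rceil$ steps, and the constant $\pi^2/4$ is
optimal. The proofs compare the optimum with a weighted average of all the
residuals that the algorithm produces.
\end{abstract}

\section{Introduction}

In the \emph{Subset Selection} problem, one knows the covariances among
observation variables $X_1,\dots,X_n$ and a target $Z$, and must choose $k$ of the
$X_j$ on which to regress $Z$. A choice is scored by $R^2$, the fraction of the
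variance of $Z$ that it explains. Statisticians meet this task as feature
selection, and signal processors as sparse approximation. It is NP-hard
\cite{natarajan}, and the usual remedy is to add variables one at a time, by
Forward Regression or by Orthogonal Matching Pursuit (OMP).

The standard guarantee for Forward Regression is the main theorem of Das and Kempe
\cite{dk11}. Let $C$ be the correlation matrix of the $X_j$, let $\lmin(C,s)$ be its
smallest $s$-sparse eigenvalue, and let $\OPT$ be the best $R^2$ of $k$ variables.
Their theorem gives the factor $1-e^{-\gamma}$, where $\gamma$ is a submodularity
ratio that depends on the target and on the run. From it they derive two factors
that depend on $C$ alone:
\begin{equation}\label{eq:dk}
1-e^{-\lmin(C,2k)}
\qquad\text{and}\qquad
\bigl(1-e^{-\lmin(C,k)}\bigr)\cdot\Theta\bigl(2^{-1/\lmin(C,k)}\bigr).
\end{equation}

This analysis, like the later ones discussed below, bounds the gain of each
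iteration separately. However, the iterations cannot all be as bad as possible in
one run, because they decompose the same optimal predictor along mutually
orthogonal directions. We exploit this by testing the optimal predictor against an
average of all residuals. With suitable weights, the resulting inequalities are
matched by explicit instances. To state them, define for $\tau\ge0$
\begin{equation}\label{eq:psi}
\Psi(\tau)=\max_{0<\theta\le\pi/2}\ \frac{\tau\sin^2\theta}{\tau+\theta^2}.
\end{equation}

The paper makes three contributions.
\begin{enumerate}
\item For $\lambda=\lmin(C,2k)$, Forward Regression and OMP achieve the factor
$\lambda(e/4)^\lambda$ (Section~\ref{sec:analysis}). It exceeds $1-e^{-\lambda}$
on all of $(0,1]$. At $\lambda=1$, the two values are about $0.680$ and $0.632$.
The worst-case ratio of Forward Regression is
$\lambda-(2\ln2-1)\lambda^2+O(\lambda^3)$, so the base $e/4$ cannot be increased
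(Section~\ref{sec:tight2}).

\item For $\lambda=\lmin(C,k)$, both algorithms achieve the factor
$\Psi(\lambda)\ge0.35\lambda$. For every $\lambda\le0.18$, this is their exact
worst-case ratio (Section~\ref{sec:tight1}).

\item With the same $\lambda=\lmin(C,k)$, the factor after $t$ iterations is
$\Psi(\lambda t/k)$. This determines the optimal constant, $\pi^2/4$, in the number
of iterations needed to reach $(1-\epsilon)\cdot\OPT$.
\end{enumerate}

The bounds are thus sharp for small eigenvalues, that is, for the strongly
correlated data that motivated \cite{dk11}. For eigenvalues near $1$ the
guarantees still hold, but we do not determine the exact ratios.

\subsection{Related Work}

The proof of \eqref{eq:dk} in \cite{dk11} (see also \cite{dk18}) adapts the
recursion of Nemhauser, Wolsey and Fisher \cite{nwf} for submodular functions.
Elenberg et al.~\cite{elenberg} extended it to restricted strongly concave
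objectives, and obtained $1-e^{-\lmin(C,2k)}$ for OMP as well. A closely related
geometric rate is due to Shalev-Shwartz, Srebro and Zhang \cite{ssz}. We know of
no better published factor for either algorithm in terms of $\lmin(C,2k)$ alone.
Bian et al.~\cite{bian} improve $1-e^{-\gamma}$ under an additional curvature
assumption. For general weakly submodular functions given by a value oracle,
Harshaw et al.~\cite{harshaw} showed that $1-e^{-\gamma}$ cannot be beaten with
polynomially many queries. Our argument uses the geometry of least squares in
place of weak submodularity.

The second bound in \eqref{eq:dk} has already been superseded. Let $\lambda$ be the
smallest eigenvalue of the optimal set, which is at least $\lmin(C,k)$, and let
$\tau=\lambda t/k$. The oracle inequality of Barron et al.~\cite{bcdd} yields the
factor $1-4/\tau$ after $t$ iterations. The work closest to ours is that of
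Altschuler et al.~\cite{altschuler}, who allow several targets. They show that
$16k/(\lambda\epsilon)$ iterations give the factor $1-\epsilon$, and that this is
tight up to a constant. Iterating their Lemma~1 gives $\tau/(\tau+4)$. An
intermediate estimate in their proof does better. It bounds the gain at current
value $f$ by $\frac\lambda k(\sqrt{\OPT}-\sqrt f)^2$ from below, which leads to
$\tau-\frac43\tau^{3/2}+O(\tau^2)$ for small $\tau$, and to $1-(2+o(1))/\tau$ for
large $\tau$ when only the leading term of the resulting integral is kept. We
return to this comparison in Section~\ref{sec:compare}.

Other work changes the algorithm or the constraint, for example to local search
\cite{fujii} or to matroids \cite{thiery}. Hardness results for arbitrary efficient
algorithms appear in \cite{fkt,lmw}. Our worst-case instances concern the greedy
algorithms only.

Two general ideas in our proofs come from elsewhere. Forming a dual certificate
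from a weighted average of iterates is standard for first-order methods (see,
e.g., \cite{freund}). Optimizing the weights of per-step inequalities, and matching
the outcome with an instance, is in the spirit of performance estimation
\cite{drori}.

\section{Preliminaries}\label{sec:prelim}

We view centered random variables as vectors, with $\ip XY=\mathrm{Cov}(X,Y)$. The
target $Z$ and the variables $X_1,\dots,X_n$ have unit variance, and $C$ is the
matrix of the $\ip{X_i}{X_j}$. For an index set $S$, we write $C_S$ for the
corresponding principal submatrix, and $P_S$ for the orthogonal projection onto the
span of $\{X_j: j\in S\}$. Then $\Rt S=\|P_SZ\|^2$.

\begin{definition}[Subset Selection]
The input consists of all covariances and an integer $k\le n$. The task is to find
a set $S$ with $|S|\le k$ for which $\Rt S$ is largest. This largest value is
denoted by $\OPT$.
\end{definition}

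We let $\lmin(C,s)$ be the minimum of $\lmin(C_S)$ over nonempty sets with
$|S|\le s$. It lies in $[0,1]$.

We will need a few facts about $\Psi$. For $\tau>0$ and $\theta<\pi/2$, the
$\theta$-derivative of the quotient in \eqref{eq:psi} has the sign of
$\tau-\theta(\tan\theta-\theta)$. The function $\theta(\tan\theta-\theta)$ increases
from $0$ to $\infty$. Hence the maximizer $\theta=\theta_\tau$ is unique, and
\begin{equation}\label{eq:theta}
\theta(\tan\theta-\theta)=\tau,\qquad
\Psi(\tau)=\tau\cdot\frac{\sin\theta\cos\theta}{\theta}.
\end{equation}
As $\tau\to0$ we have $\theta_\tau^2=\sqrt{3\tau}+O(\tau)$, and as $\tau\to\infty$
we have $\theta_\tau=\pi/2-O(1/\tau)$. In these two limits, respectively,
\begin{equation}\label{eq:asym}
\Psi(\tau)=\tau-\tfrac{2}{\sqrt3}\,\tau^{3/2}+O(\tau^2)
\qquad\text{and}\qquad
\Psi(\tau)=1-\frac{\pi^2}{4\tau}+O(\tau^{-2}).
\end{equation}
Taking $\theta=1$ in \eqref{eq:psi} shows that $\Psi(\tau)\ge0.35\tau$ for
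$\tau\le1$.

\subsection{Averaged Residuals}

The analysis uses only one property of the algorithms.

\begin{definition}[Greedy Sequence]\label{def:greedy}
Let $\emptyset=S_0\subset S_1\subset\dots\subset S_t$ with $|S_i|=i$. Let
$Z_i=Z-P_{S_i}Z$ be the residuals, and define $a_i\ge0$ by
$a_i^2=\Rt{S_i}-\Rt{S_{i-1}}$. The sequence is \emph{greedy} if
\[
|\ip{Z_{i-1}}{X_j}|\le a_i\qquad\text{for all $1\le i\le t$ and all $j$.}
\]
\end{definition}

If some $a_i$ vanishes in a greedy sequence, then $Z_{i-1}$ is orthogonal to every
$X_j$. In that case $S_t$ is as good as the set of all variables, and all our
guarantees are trivial. We therefore assume that all $a_i$ are positive. Then
$Z_{i-1}-Z_i=a_iq_i$, where $q_1,\dots,q_i$ form an orthonormal basis of the span
of the variables in $S_i$. Also, $\Rt{S_t}=\sum_i a_i^2$.

Fix a set $S$ with which the sequence is to be compared, and write
\[
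Y=P_SZ=\sum_{j\in S}w_jX_j,\qquad \beta_i=\ip Y{q_i}.
\]
Thus $\ip ZY=\|Y\|^2=\Rt S$. For $j\in S$, let $i(j)$ be the step at which $j$
enters the sequence, with $i(j)=t$ if it never does.

\begin{lemma}\label{lem:average}
For a greedy sequence and any weights $\psi_0\ge\psi_1\ge\dots\ge\psi_t=0$,
\[
\psi_0\|Y\|^2\;\le\;\sum_{i=1}^t\psi_ia_i\beta_i+\sum_{j\in S}|w_j|\,A_{i(j)},
\qquad\text{where }A_i=\sum_{l\le i}(\psi_{l-1}-\psi_l)\,a_l .
\]
\end{lemma}

\begin{proof}
Let $\bar Z=\sum_{l=1}^t(\psi_{l-1}-\psi_l)Z_{l-1}$. Since
$Z=Z_{l-1}+\sum_{i<l}a_iq_i$ for each $l$, we have
$\psi_0Z=\bar Z+\sum_i\psi_ia_iq_i$. The quantity $|\ip{Z_{l-1}}{X_j}|$ is at most
$a_l$, and it vanishes for $l>i(j)$. Hence $|\ip{\bar Z}{X_j}|\le A_{i(j)}$.
Taking the inner product of $\psi_0Z$ with $Y$ gives the claim.
\end{proof}

The next lemma limits how large the $\beta_i$ and the $w_j$ can be at the same
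time.

\begin{lemma}\label{lem:variance}
Let $0\le\lambda\le\lmin(C_{S\cup S_t})$ and $0=x_0\le x_1\le\dots\le x_t=1$. Then
\[
\|Y\|^2\;\ge\;\sum_{i=1}^t(1-x_i^2)\beta_i^2+\lambda\sum_{j\in S}x_{i(j)}^2w_j^2 .
\]
\end{lemma}

\begin{proof}
Fix $1\le l\le t$. The vector $Y-P_{S_{l-1}}Y$ is a linear combination of the
variables in $S\cup S_t$. In it, every $j\in S$ with $i(j)\ge l$ has coefficient
$w_j$, because such a $j$ is not in $S_{l-1}$. Therefore
\[
\|Y\|^2=\sum_{i<l}\beta_i^2+\|Y-P_{S_{l-1}}Y\|^2
\ge\sum_{i<l}\beta_i^2+\lambda\sum_{j\in S:\,i(j)\ge l}w_j^2 .
\]
Multiply by $x_l^2-x_{l-1}^2$ and sum over $l$.
\end{proof}

\section{Algorithms Analysis}\label{sec:analysis}

We treat Forward Regression first, then OMP, and then runs of arbitrary length.
Ties may be broken arbitrarily throughout.

\subsection{Forward Regression}

\begin{definition}[Forward Regression]
Starting from $S_0=\emptyset$, iteration $i$ forms $S_i$ by adding an index
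$j\notin S_{i-1}$ that maximizes $\Rt{S_{i-1}\cup\{j\}}$. The output is $\FR=S_k$.
\end{definition}

For $m\in\{1,2\}$, let $\rho_m(\lambda)$ be the infimum of $\Rt\FR/\OPT$ over all
$k$ and all instances with $\lmin(C,mk)\ge\lambda$ and $\OPT>0$. We can now state
the central result.

\begin{theorem}\label{thm:main}
Let $0<\lambda\le1$. Forward Regression satisfies
\begin{align}
\Rt\FR&\ge\lambda\,(e/4)^{\lambda}\cdot\OPT
&&\text{if }\lmin(C,2k)\ge\lambda,\label{eq:main2}\\
\Rt\FR&\ge\Psi(\lambda)\cdot\OPT
&&\text{if }\lmin(C,k)\ge\lambda.\label{eq:main1}
\end{align}
Moreover, $\rho_2(\lambda)=\lambda(e/4)^\lambda+O(\lambda^3)$, and
$\rho_1(\lambda)=\Psi(\lambda)$ for all $\lambda\le0.18$.
\end{theorem}

To compare \eqref{eq:main2} with \eqref{eq:dk}, use $\sinh z\le ze^{z^2/6}$ for
$z\ge0$, together with $2\ln2-1<11/24$. For $0<\lambda\le1$, these give
\[
1-e^{-\lambda}=2e^{-\lambda/2}\sinh(\lambda/2)\le\lambda e^{-11\lambda/24}
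<\lambda(e/4)^\lambda .
\]

The two guarantees come from two choices of weights in Lemma~\ref{lem:average}.
For \eqref{eq:main1}, the weights follow a sine curve.

\begin{lemma}\label{lem:sine}
If $|S|\le k$ and $\lmin(C_S)\ge\lambda>0$, then every greedy sequence satisfies
$\Rt{S_t}\ge\Psi(\lambda t/k)\cdot\Rt S$.
\end{lemma}

\begin{proof}
We may assume that $Y\ne0$. Let $\tau=\lambda t/k$, fix $\theta\in(0,\pi/2]$, and set
$\phi_i=\theta(1-i/t)$ and $\psi_i=\sin\phi_i$. By concavity of the sine,
$\psi_{i-1}-\psi_i\le\frac\theta t\cos\phi_i$. Define $F,G\ge0$ by
\[
F^2=\sum_{i=1}^ta_i^2\sin^2\phi_i,\qquad G^2=\sum_{i=1}^ta_i^2\cos^2\phi_i .
\]
Then $F^2+G^2=\Rt{S_t}$. The Cauchy--Schwarz inequality gives
\[
\sum_i\psi_ia_i\beta_i\le F\|Y\|,\qquad
A_{i(j)}\le A_t\le\frac{\theta}{\sqrt t}\,G,\qquad
\sum_{j\in S}|w_j|\le\sqrt{k/\lambda}\,\|Y\| .
\]
Substituting into Lemma~\ref{lem:average} and dividing by $\|Y\|$, we obtain
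\[
\|Y\|\sin\theta\le F+\frac{\theta}{\sqrt\tau}\,G
\le\sqrt{1+\theta^2/\tau}\cdot\sqrt{F^2+G^2}.
\]
Now square both sides and optimize over $\theta$.
\end{proof}

For \eqref{eq:main2}, the sine is replaced by the solution of a differential
equation whose form is dictated by Lemma~\ref{lem:variance}.

\begin{lemma}\label{lem:ode}
For $0<\lambda\le1$, there is a continuously differentiable function $y$ on $[0,1]$
with $y'<0$, $y(1)=0$ and $y'(1)=-1$, such that
\begin{equation}\label{eq:ode}
y'(x)^2+\frac{\lambda\,y(x)^2}{1-x^2}=1\quad\text{for }0\le x<1,
\qquad\text{and}\qquad y(0)^2\ge(e/4)^\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Put $u=1-x$. We construct $h(u)=y(1-u)$, and all derivatives in this proof are with
respect to $u$. Consider
\[
h'=\sqrt{1-\frac{\lambda\min(h^2,u^2)}{u(2-u)}},\qquad h(0)=0,
\]
where the right-hand side is $1$ at $u=0$. That side is continuous on
$[0,1]\times\mathbb R$ and takes values in $[0,1]$. Peano's existence theorem thus
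provides a $C^1$ solution on $[0,1]$. It satisfies $0\le h\le u$, so the minimum
equals $h^2$. We have $h'>0$ on $[0,1)$. Hence, on $(0,1]$, we get in turn $h>0$,
$h'<1$ and $h<u$. The last inequality shows that $h'(1)>0$ as well, so $h$ is smooth
on $(0,1]$. It remains to bound $h(1)$.

Let $r=uh'/h>0$, and note that $r\to1$ as $u\to0$. With $g=u(2-u)=u(1+x)$, we have
$g'=2x$ and $h/(gh')=1/((1+x)r)$. Differentiating $h'^2=1-\lambda h^2/g$ therefore
gives
\[
\frac{h''}{h'}=-\lambda\frac{h}{gh'}\Bigl(1-\frac{xh}{gh'}\Bigr)=-\lambda Q,
\qquad\text{where }Q=\frac{r-x(1-r)}{(1+x)^2r^2}.
\]
It follows that
\[
(\ln r)'=\frac{1-r}{u}-\lambda Q .
\]
The right-hand side is negative wherever $r>1$. Since $r$ starts at $1$, we have
$r\le1$ throughout. Consequently, $E=r-1-\ln r$ satisfies $E\ge(1-r)^2/2$.

Now consider $W=\ln(h/u)+x\ln r+xuE$. Using $E'=-(1-r)(\ln r)'$, we compute
\begin{align*}
(\ln(h/u))'&=-\frac{1-r}{u},\\
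(x\ln r)'&=-\ln r+\frac{x(1-r)}{u}-\lambda xQ,\\
(xuE)'&=(x-u)E-x(1-r)^2+\lambda xu(1-r)Q .
\end{align*}
We add these three lines and use $1-u(1-r)=r+x(1-r)$. The result is
\[
W'=x\bigl(2E-(1-r)^2\bigr)-\lambda x\cdot\frac{r^2-x^2(1-r)^2}{(1+x)^2r^2}
\;\ge\;-\frac{\lambda x}{(1+x)^2}.
\]
Finally, $W\to0$ as $u\to0$, and $W=\ln h(1)$ at $u=1$. Hence
\[
\ln h(1)\ge-\lambda\int_0^1\frac{x\,dx}{(1+x)^2}=-\lambda\bigl(\ln2-\tfrac12\bigr),
\]
which says that $h(1)^2\ge(e/4)^\lambda$.
\end{proof}

With these lemmas in hand, we turn to the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $X_j$ lies in the span of $S_{i-1}$, then $\ip{Z_{i-1}}{X_j}=0$. Otherwise,
\begin{equation}\label{eq:gain}
\Rt{S_{i-1}\cup\{j\}}-\Rt{S_{i-1}}
=\frac{\ip{Z_{i-1}}{X_j}^2}{\|X_j-P_{S_{i-1}}X_j\|^2}\ge\ip{Z_{i-1}}{X_j}^2 .
\end{equation}
So Forward Regression produces a greedy sequence. Let $S$ be an optimal set, let
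$t=k$, and assume that $\OPT>0$. Lemma~\ref{lem:sine} gives \eqref{eq:main1}.

For \eqref{eq:main2}, take $y$ from Lemma~\ref{lem:ode}. We let the gains decide how
fast the weights move along $y$. Put $a=\min_i a_i$, $x_0=0$, and
\[
x_i=\min\{x\in[x_{i-1},1]\;:\;a_i|y'(x)|\ge a\}.
\]
The minimum exists because $y'$ is continuous and $x=1$ is feasible. Since $|y'|<1$
on $[0,1)$, we have $x_i=1$ whenever $a_i=a$. Hence $x_k=1$.

Set $\psi_i=y(x_i)$. On $[x_{l-1},x_l)$ we have $a_l|y'|<a$, so
$(\psi_{l-1}-\psi_l)a_l\le a(x_l-x_{l-1})$. Thus $A_i\le ax_i$. Applying
Lemma~\ref{lem:average}, and then Cauchy--Schwarz with Lemma~\ref{lem:variance}, we
get
\begin{align*}
y(0)\|Y\|^2
&\le\sum_{i:\,x_i<1}y(x_i)a_i\beta_i+a\sum_{j\in S}x_{i(j)}|w_j|\\
&\le\Bigl(\sum_{i:\,x_i<1}\frac{y(x_i)^2a_i^2}{1-x_i^2}
+\frac{ka^2}{\lambda}\Bigr)^{1/2}\,\|Y\| ,
\end{align*}
where $i$ ranges over $1,\dots,k$. For $x_i<1$, equation \eqref{eq:ode} and the
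definition of $x_i$ give
\[
\frac{\lambda\,y(x_i)^2a_i^2}{1-x_i^2}=a_i^2-a_i^2\,y'(x_i)^2\le a_i^2-a^2 .
\]
Since $a_i^2-a^2\ge0$ for the remaining $i$ as well,
\[
\lambda\,y(0)^2\cdot\OPT\le\sum_{i=1}^k(a_i^2-a^2)+ka^2=\Rt\FR .
\]
Together with $y(0)^2\ge(e/4)^\lambda$, this proves \eqref{eq:main2}. The matching
upper bounds on $\rho_1$ and $\rho_2$ are Corollary~\ref{cor:exact} and
Theorem~\ref{thm:tight2} below.
\end{proof}

\subsection{Orthogonal Matching Pursuit}

\begin{definition}[Orthogonal Matching Pursuit]
Starting from $S_0=\emptyset$, iteration $i$ forms $S_i$ by adding an index
$j\notin S_{i-1}$ that maximizes $|\ip{Z_{i-1}}{X_j}|$. The output is $S_k$.
\end{definition}

\begin{theorem}\label{thm:omp}
The guarantees \eqref{eq:main2} and \eqref{eq:main1} hold for OMP.
\end{theorem}

\begin{proof}
Applying \eqref{eq:gain} to the index chosen by OMP shows that its sequence is
greedy. The proofs of \eqref{eq:main2} and \eqref{eq:main1} used nothing else about
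the algorithm.
\end{proof}

\subsection{Longer Runs}\label{sec:compare}

Either algorithm can be continued past $k$ iterations, stopping early only if it
has selected all variables. We still compare with the best $k$ variables.

\begin{theorem}\label{thm:long}
Suppose that some optimal set $S$ has $\lmin(C_S)\ge\lambda>0$, as is the case when
$\lmin(C,k)\ge\lambda$. After $t$ iterations, Forward Regression and OMP have value
at least $\Psi(\lambda t/k)\cdot\OPT$. In particular,
$t=\lceil\pi^2k/(4\lambda\epsilon)\rceil$ iterations give $(1-\epsilon)\cdot\OPT$.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:sine}. For the second, take $\theta=\pi/2$ in
\eqref{eq:psi}, which gives $\Psi(\tau)\ge1-\pi^2/(4\tau)$.
\end{proof}

We can now complete the comparison with the per-step estimate from
\cite{altschuler}. For large $k$, that estimate gives the factor $s^2$, where
\[
\tau=\int_0^{s}\frac{2v\,dv}{(1-v)^2}=\frac{2s}{1-s}+2\ln(1-s).
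\]
For small $\tau$, this factor is $\tau-\frac43\tau^{3/2}+O(\tau^2)$. For large
$\tau$, the leading term gives $s=1-(2+o(1))/\tau$ for the ratio of norms, and hence
the factor $1-(4+o(1))/\tau$ for $R^2$. By \eqref{eq:asym}, averaging lowers the
constant $4/3$ to $2/\sqrt3$ and the constant $4$ to $\pi^2/4$. The next section
shows that no further improvement is possible.

\section{Worst-Case Instances}

We describe instances as vectors in Euclidean space; any such vectors can be
realized as centered Gaussian variables. It is convenient to normalize them only at
the end. Normalization affects neither the choices of Forward Regression nor ratios
of $R^2$ values. If all observation variables have squared norm at most $v$, it
shrinks the smallest sparse eigenvalues by a factor of at most $v$.

For $0<\sigma<1$ and $m\ge2$, call unit vectors $U_1,\dots,U_m$
\emph{$\sigma$-balanced} if their pairwise inner products all equal
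$-(1-\sigma)/(m-1)$. Their Gram matrix has eigenvalue $\sigma$ on the all-ones
vector, and its other eigenvalues exceed $1$. So such vectors exist, and for all
$\omega\in\mathbb R^m$,
\begin{equation}\label{eq:balanced}
\Bigl\langle U_j,\sum_lU_l\Bigr\rangle=\sigma,\qquad
\Bigl\|\sum_j\omega_jU_j\Bigr\|^2
\ge\|\omega\|^2-\frac{1-\sigma}{m}\Bigl(\sum_j\omega_j\Bigr)^2\ge\sigma\|\omega\|^2 .
\end{equation}

\subsection{The $k$-Sparse Eigenvalue}\label{sec:tight1}

\begin{theorem}\label{thm:tight1}
Let $0<\lambda<1$, $T>0$ and $\epsilon>0$, and put $\theta=\theta_{\lambda T}$. For
all large $k$, there is an instance with a set $S$ of size $k$ such that
$\lmin(C_S)\ge\lambda$, and such that $t=\lceil Tk\rceil$ iterations of Forward
Regression or OMP yield
\[
\Rt{S_t}\le(\Psi(\lambda T)+\epsilon)\cdot\Rt S .
\]
If $\theta^2<T(1-2\lambda)$, the instance can be chosen with
$\lmin(C,k)\ge\lambda$.
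\end{theorem}

\begin{proof}
For $1\le i\le t+1$, let $\phi_i=\theta(t+1-i)/t$ and $a_i=1/\cos\phi_i$. This
sequence decreases strictly from $1/\cos\theta$ to $1$. For $i\le t$, let
$c_i=1-a_{i+1}/a_i$. Since $\ln(a_i/a_{i+1})$ is the integral of the tangent over
$[\phi_{i+1},\phi_i]$,
\[
0<c_i\le\frac{\theta\tan\theta}{t},\qquad c_i=\frac\theta t\tan\phi_i+O(t^{-2}).
\]
By Riemann sums and \eqref{eq:theta}, as $k\to\infty$,
\begin{equation}\label{eq:limits}
\Gamma:=k\sum_{i\le t}c_i^2\to\frac{\theta(\tan\theta-\theta)}{T}=\lambda,
\qquad \frac1k\sum_{i\le t}a_i^2\to\frac{T\tan\theta}{\theta}.
\end{equation}

Fix a small $\sigma\in(0,1-\lambda)$. Let $q_1,\dots,q_t$ be orthonormal, and let
$U_1,\dots,U_k$ be $\sigma$-balanced and orthogonal to the $q_i$. The observation
variables are the \emph{decoys} $q_1,\dots,q_t$ and the variables $X_1,\dots,X_k$,
which form $S$. We set
\[
X_j=U_j+\sum_{i\le t}c_iq_i,\qquad
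Z=\sum_{i\le t}a_iq_i+\frac1\sigma\sum_{j\le k}U_j .
\]

\emph{The run.} Suppose that $q_1,\dots,q_{i-1}$ have been selected. By
\eqref{eq:balanced} and telescoping,
$\ip{Z_{i-1}}{X_j}=\sum_{l\ge i}a_lc_l+1=a_i$. Both $X_j$ and its residual have norm
greater than $1$. A remaining decoy $q_l$ has unit norm, is its own residual, and
has covariance $a_l$ with $Z_{i-1}$. So $q_i$ is the unique choice of both
algorithms, and $\|P_{S_t}Z\|^2=\sum_{i\le t}a_i^2$.

\emph{The ratio.} Let $\mu=\sigma+\Gamma$. The vector $\sum_jX_j$ has squared norm
$k\mu$, and its inner product with $Z$ is $ka_1$. Hence
$\|P_SZ\|^2\ge k/(\mu\cos^2\theta)$. By \eqref{eq:limits} and \eqref{eq:theta},
\[
\limsup_{k\to\infty}\frac{\Rt{S_t}}{\Rt S}
\le(\lambda+\sigma)T\,\frac{\sin\theta\cos\theta}{\theta}
=\Bigl(1+\frac\sigma\lambda\Bigr)\Psi(\lambda T).
\]
This is less than $\Psi(\lambda T)+\epsilon$ if $\sigma$ is small.

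\emph{The eigenvalues.} For large $k$ we have $\mu<1$. Consider a combination $H$ of
$p$ decoys, with coefficients $\delta$, and $k-p$ of the $X_j$, with coefficients
$\omega$. Let $\Omega=\sum_j\omega_j$, so that $\Omega^2\le(k-p)\|\omega\|^2$. By
\eqref{eq:balanced},
\begin{align*}
\|H\|^2&\ge\|\omega\|^2-\frac{1-\mu}{k}\,\Omega^2
+2\Omega\sum_i\delta_ic_i+\|\delta\|^2\\
&\ge\mu\bigl(\|\omega\|^2+\|\delta\|^2\bigr)
+(1-\mu)\Bigl(\frac pk\|\omega\|^2+\|\delta\|^2\Bigr)
-\frac{2\theta\tan\theta}{T}\sqrt{\frac pk}\,\|\omega\|\,\|\delta\| .
\end{align*}
For $p=0$, the last two terms vanish. If $\theta^2<T(1-2\lambda)$, then
$\theta\tan\theta=\lambda T+\theta^2<T(1-\lambda)$. In that case
$\theta\tan\theta/T\le1-\mu$ for small $\sigma$ and large $k$, so the last two terms
have a nonnegative sum for every $p$. After normalization, the eigenvalues in
question are at least $\mu/(1+\Gamma/k)$, which tends to $\lambda+\sigma>\lambda$.
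\end{proof}

\begin{corollary}\label{cor:exact}
For $0<\lambda\le0.18$, the worst-case ratio of Forward Regression, and of OMP, over
all $k$ and all instances with $\lmin(C,k)\ge\lambda$ equals $\Psi(\lambda)$. For
each $0<\lambda<1/2$, the constant $\pi^2/4$ in Theorem~\ref{thm:long} cannot be
lowered, even if $\lmin(C,k)\ge\lambda$.
\end{corollary}

\begin{proof}
Since $\tan0.8>1.028$, we have $0.8(\tan0.8-0.8)>0.18$. Thus $\lambda\le0.18$
implies $\theta_\lambda^2<0.64\le1-2\lambda$, and Theorem~\ref{thm:tight1} applies
with $T=1$. As $\OPT\ge\Rt S$, it matches \eqref{eq:main1}.

For the second claim, let $0<K<\pi^2/4$ and $T=K/(\lambda\epsilon)$. For small
$\epsilon$, we have $\theta_{\lambda T}^2<\pi^2/4<T(1-2\lambda)$, and
$\Psi(\lambda T)<1-\epsilon$ by \eqref{eq:asym}. By Theorem~\ref{thm:tight1},
$\lceil Kk/(\lambda\epsilon)\rceil$ iterations do not always suffice.
\end{proof}

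\subsection{The $2k$-Sparse Eigenvalue}\label{sec:tight2}

The instances above have $\lmin(C,2k)\le\sigma$ when $t=k$, so \eqref{eq:main2}
calls for a different construction. We let Forward Regression select a few
variables of the good set. Each batch of them is followed by decoys that act as
suppressors for the batch, meaning that they gain in value once it has been
selected (cf.~\cite{dk08}).

\begin{theorem}\label{thm:tight2}
For all small $\lambda>0$, there are instances with $\lmin(C)\ge\lambda$ and
\[
\Rt\FR\le\bigl(\lambda-(2\ln2-1)\lambda^2+O(\lambda^3)\bigr)\cdot\OPT
=\bigl(\lambda(e/4)^\lambda+O(\lambda^3)\bigr)\cdot\OPT .
\]
\end{theorem}

We first give the instance and establish three lemmas about it. Let
$\lambda\le1/10$, $M=\lceil\lambda^{-2}\rceil$ and $k=MN$, where $N$ is sufficiently
large in terms of $\lambda$. All constants in $O(\cdot)$ are absolute. For
$b=1,\dots,M$, put
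\[
\kappa_b=\frac{b/M}{1+b/M}\le\frac12,\qquad
n_b=\Bigl\lceil\frac{\lambda\kappa_b^2N}{1-3\lambda}\Bigr\rceil,\qquad
d_b=N-n_b,\qquad
\eta_b=\frac{\lambda(1-\kappa_b)d_b}{k}\le\frac\lambda M .
\]
Cut $\{1,\dots,k\}$ into $M$ consecutive \emph{phases} of length $N$. Let $B_b$ be
the first $n_b$ indices of phase $b$, and $D_b$ the other $d_b$. Write
$B=\bigcup_bB_b$, $D=\bigcup_bD_b$ and $m=k-|B|$. Define
\[
c_i=-\frac{\kappa_b\eta_b}{n_b}\quad(i\in B_b),\qquad
c_i=\frac{\eta_b}{d_b}\quad(i\in D_b),\qquad
a_1=1,\quad a_{i+1}=(1-c_i)a_i .
\]
Note that $\sum_i|c_i|\le3\lambda/2$. Let $q_1,\dots,q_k$ be orthonormal, and let
$U_1,\dots,U_m$ be $\lambda$-balanced and orthogonal to the $q_i$. The variables are
\begin{align*}
X_j&=q_j+\sum_{l<j}c_lq_l\quad(j\in B),
&X_j&=q_j-\frac{\kappa_b}{n_b}\sum_{l\in B_b}q_l\quad(j\in D_b),\\
X_{k+j}&=U_j+\sum_{l\le k}c_lq_l\quad(1\le j\le m),
&Z&=\sum_{l\le k}a_lq_l+\frac{a_{k+1}}{\lambda}\sum_{j\le m}U_j .
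\end{align*}
The good set is $S=B\cup\{k+1,\dots,k+m\}$, which has size $k$.

\begin{lemma}\label{lem:run}
Forward Regression selects $X_1,\dots,X_k$, in this order.
\end{lemma}

\begin{proof}
Suppose that $X_1,\dots,X_{i-1}$ have been selected. They have the same span as
$q_1,\dots,q_{i-1}$, so $X_i$ has residual $q_i$ and gain $a_i^2$. For $j\in S$ with
$j>i$, telescoping gives $\ip{Z_{i-1}}{X_j}=a_i$. The residual of $X_j$ has squared
norm at least $1+c_i^2>1$, so its gain is less than $a_i^2$.

For $j\in D_b$ with $j>i$, the residual has norm at least $1$, and
\[
\ip{Z_{i-1}}{X_j}=a_j-\frac{\kappa_b}{n_b}\Sigma,
\qquad\text{where }\Sigma=\sum_{l\in B_b,\ l\ge i}a_l .
\]
This covariance is positive, because $\kappa_b\le1/2$ and any two of the $a_l$ have
ratio below $2$. We show that it is less than $a_i$, in three cases.
\begin{itemize}
\item If $i\in D_b$, then $\Sigma=0$ and $a_j<a_i$.
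\item If $i\in B_b$, then $a_j\le a_i+\eta_b\frac{\kappa_b}{n_b}\Sigma$, with
$\eta_b<1$ and $\Sigma>0$.
\item If $i$ is in an earlier phase, the covariance is the same as at the first
index $i'$ of phase $b$. By the previous case, it is less than $a_{i'}$. Within any
phase $b'$, the sequence $(a_l)$ first rises and then falls, and it changes by an
overall factor of at most $e^{-(1-\kappa_{b'})\eta_{b'}}<1$. Hence
$a_{i'}\le a_i$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:ratio}
$\Rt\FR/\Rt S\le\lambda-(2\ln2-1)\lambda^2+O(\lambda^3)$.
\end{lemma}

\begin{proof}
Up to errors $O(1/M)=O(\lambda^2)$, the averages of $\kappa_b$ and of $\kappa_b^2$
over $b$ are
\[
I_1=\int_0^1\frac{s\,ds}{1+s}=1-\ln2,\qquad
I_2=\int_0^1\frac{s^2\,ds}{(1+s)^2}=\frac32-2\ln2 .
\]
We have $d_b=(1+O(\lambda))N$ and $\eta_b=(1+O(\lambda))\lambda(1-\kappa_b)/M$, as
well as $m=k(1-\lambda I_2+O(\lambda^2))$. For $i$ in phase $b$,
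\[
-\ln a_i=\sum_{b'\le b}(1-\kappa_{b'})\eta_{b'}+O(\lambda^2)
=\lambda\int_0^{b/M}\frac{ds}{(1+s)^2}+O(\lambda^2)=\lambda\kappa_b+O(\lambda^2).
\]
By Lemma~\ref{lem:run},
\begin{equation}\label{eq:frvalue}
\|P_{\FR}Z\|^2=\sum_{i\le k}a_i^2=k\bigl(1-2\lambda I_1+O(\lambda^2)\bigr).
\end{equation}

Next, we build a predictor $H=\sum_{j\in S}w_jX_j$. Write
$L_i=\sum_{j\in S,\,j>i}w_j$. Set $w_j=1$ for $j>k$, and then, going backwards,
$w_i=-c_iL_i$ for $i\in B$. This cancels the $q_i$-coordinate of $H$ for every
$i\in B$. We have $L_i=m\prod_{l\in B,\,l>i}(1+|c_l|)=m(1+O(\lambda))$. Since
$\ip Z{X_j}=1$ for all $j\in S$,
\begin{align*}
\ip ZH&=L_0=m\Bigl(1+\sum_b\kappa_b\eta_b+O(\lambda^2)\Bigr)
=m\bigl(1+\lambda(I_1-I_2)+O(\lambda^2)\bigr),\\
\|H\|^2&=\lambda m+\sum_{i\in D}c_i^2L_i^2
=\lambda m\bigl(1+\lambda(1-2I_1+I_2)+O(\lambda^2)\bigr).
\end{align*}
In the second line we used $c_i=\lambda(1-\kappa_b)/k$ for $i\in D_b$. Therefore
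\[
\|P_SZ\|^2\ge\frac{\ip ZH^2}{\|H\|^2}
=\frac k\lambda\bigl(1+\lambda(4I_1-4I_2-1)+O(\lambda^2)\bigr).
\]
Divide \eqref{eq:frvalue} by this bound, and note that $6I_1-4I_2-1=2\ln2-1$.
\end{proof}

\begin{lemma}\label{lem:eig}
After normalization, $\lmin(C)\ge\lambda-3\lambda^3$.
\end{lemma}

\begin{proof}
Consider $H=\sum_{j\in S}\omega_jX_j+\sum_{i\in D}\delta_iX_i$. Let $\tilde H$ be
obtained by deleting, from each $X_j$ with $j\in B_b$, the terms $c_lq_l$ with
$l\in B_b$. The map $\omega\mapsto H-\tilde H$ is block diagonal. Its blocks have
size $n_b\times n_b$ and entries of absolute value at most $\kappa_b\eta_b/n_b$.
Hence
\begin{equation}\label{eq:perturb}
\|H-\tilde H\|\le\max_b\kappa_b\eta_b\cdot\|\omega\|\le\tfrac12\lambda^3\|\omega\| .
\end{equation}

For each phase, $\sum_{l\in B_b\cup D_b}c_lq_l=\sum_{i\in D_b}c_iX_i$. So we can
write
\[
\tilde H=\sum_{j\in B}\omega_jq_j+\sum_{j\le m}\omega_{k+j}U_j
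+\sum_{i\in D}\delta'_iX_i,
\qquad\delta'_i=\delta_i+c_i\sum_{j\in S,\,j>i}\omega_j .
\]
Since $0<c_i\le\lambda/k$ on $D$, we have $\|\delta'-\delta\|\le\lambda\|\omega\|$.
Thus $2\|\delta'\|^2\ge\|\delta\|^2-2\lambda^2\|\omega\|^2$.

The coordinates of $\tilde H$ in phase $b$ contribute
$\|\omega_{B_b}-v\|^2+\|\delta'_{D_b}\|^2$ to $\|\tilde H\|^2$, where each of the
$n_b$ entries of $v$ equals $\frac{\kappa_b}{n_b}\sum_{i\in D_b}\delta'_i$. The
choice of $n_b$ gives
\[
\|v\|^2\le\frac{\kappa_b^2d_b}{n_b}\|\delta'_{D_b}\|^2
\le\frac{1-3\lambda}{\lambda}\|\delta'_{D_b}\|^2 .
\]
For any vector $z$, we have
$\|z-v\|^2\ge\lambda\|z\|^2-\frac{\lambda}{1-\lambda}\|v\|^2$. So phase $b$
contributes at least $\lambda\|\omega_{B_b}\|^2+2\lambda\|\delta'_{D_b}\|^2$. Adding
the contribution of the $U_j$ from \eqref{eq:balanced}, we find
\[
\|\tilde H\|^2\ge\lambda\|\omega\|^2+2\lambda\|\delta'\|^2
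\ge(\lambda-2\lambda^3)\bigl(\|\omega\|^2+\|\delta\|^2\bigr).
\]
By \eqref{eq:perturb}, the smallest eigenvalue of the Gram matrix of the $X_j$ is at
least
\[
\Bigl(\sqrt{\lambda-2\lambda^3}-\tfrac12\lambda^3\Bigr)^2
\ge\lambda-2\lambda^3-\lambda^{7/2}>\lambda-3\lambda^3 .
\]
The norms of the $X_j$ tend to $1$ uniformly as $N\to\infty$, so the claim holds for
large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight2}]
Use the construction with $\lambda'=\lambda+4\lambda^3$ in place of $\lambda$. For
small $\lambda$, Lemma~\ref{lem:eig} gives
$\lmin(C)\ge\lambda'-3\lambda'^3\ge\lambda$. The bound of Lemma~\ref{lem:ratio}
changes by only $O(\lambda^3)$, and $\OPT\ge\Rt S$.
\end{proof}

\section{Discussion and Concluding Remarks}

Treating a greedy run as a whole improves both spectral guarantees of Das and
Kempe. For the $k$-sparse eigenvalue, it gives the exact worst-case ratio of Forward
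Regression and OMP whenever $\lambda\le0.18$. For the $2k$-sparse eigenvalue, it
gives the ratio of Forward Regression up to third-order terms. The bound
$1-e^{-\gamma}$ of \cite{dk11} remains valid alongside ours, and it is the stronger
one on instances whose submodularity ratio is much larger than their sparse
eigenvalues.

We leave open the value of $\rho_1(\lambda)$ for $\lambda>0.18$, and the exact form
of $\rho_2$. One source of slack is Lemma~\ref{lem:variance}, whose proof discards
the coefficients of the variables that have already been selected. Keeping them may
give better factors when $\lambda$ is close to $1$.

\end{document}
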